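\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{cond}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\mg}{\mathcal{M}}

\title{Deterministic designs for non-negative least squares:\\
sparse recovery from $(2+\eta)s+2$ observations\\
with quasi-polynomial noise amplification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Without noise, non-negative least squares (NNLS) recovers every non-negative
vector with $s$ non-zero entries out of $p$ from $2s+1$ observations. The
classical designs that achieve this amplify noise exponentially in $s$ once
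$p/s$ is large, and the usual stable designs need of the order of $s\log(p/s)$
observations or more. We show that the exponential loss can be avoided with
almost no additional observations and without randomness. Given $p$ and
$\eta\in(0,1]$, we construct in deterministic polynomial time one positive
matrix that serves all sparsity levels. NNLS applied to its first
$n>(2+\eta)s+1$ rows recovers every non-negative $s$-sparse vector with an
$\ell_1$-error of at most $\exp\{C\eta^{-1}\log^4(p/\eta)\}$ times the Euclidean
norm of the noise. If $s\le p/3$ is known in advance, a second deterministic
design has a factor that depends only on $p/s$ and $\eta$. For $s$ proportional
to $p$ and fixed $\eta$, NNLS then attains the $\ell_1$-risk of an oracle that
knows the support, up to a constant. No estimator recovers all such vectors
from fewer than $2s$ observations. The constants in the bounds are large.
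\end{abstract}

\section{Introduction}

We study the linear model
\begin{equation}\label{eq:model}
y=X\beta^*+\eps
\end{equation}
with design $X\in\R^{n\times p}$ and noise $\eps\in\R^n$. The target $\beta^*$
belongs to the set $\mathcal B_s$ of non-negative vectors in $\R^p$ with at most
$s$ non-zero entries, and $p$ may be much larger than $n$. An NNLS estimator
$\wh\beta$ is any solution of
\begin{equation}\label{eq:nnls}
\min_{\beta\succeq0}\ \nm{y-X\beta}_2^2 .
\end{equation}
For $\eps=0$, the sign constraint is remarkably powerful. With a Vandermonde or
a low-frequency Fourier design, $2s+1$ observations single out $\beta^*$ among
all non-negative vectors, whatever the value of $p$ \cite{DT05,DT10,Fuchs}. For
coefficients of arbitrary sign, in contrast, $\ell_1$-minimization needs of the
order of $s\log(p/s)$ observations to recover all $s$-sparse vectors, for every
design \cite{FPRU}.

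Slawski and Hein \cite{SH} asked how much of the noiseless theory survives in
the presence of noise. They showed, as did Meinshausen \cite{Mein}, that NNLS
performs comparably to the lasso if the design has a \emph{self-regularizing
property} and satisfies a condition of restricted eigenvalue type. They verified
these conditions for random non-negative designs with $n\ge Cs\log(p\vee n)$,
and proposed such designs for problems like compressed sensing and group
testing, in which $X$ can be chosen. Uniform guarantees for arbitrary noise were
later given in \cite{KJ}. This theory gives up three features of the noiseless
one. The sample size is no longer close to $2s$. The design is no longer
explicit. And no efficient way is known to check that a design drawn at random
has the required properties, so that one cannot be certain of any particular
recovery.

In this paper we show that all three features can be retained, at the price of
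a noise amplification that is quasi-polynomial in $p$, or bounded if $p/s$ is
bounded. The estimator remains \eqref{eq:nnls}. The main ingredient is an
explicit substitute for the Vandermonde matrix. The first $k$ rows of a
Vandermonde matrix annihilate no non-zero vector with fewer than $k$ sign
changes, but they can shrink such a vector exponentially. We construct a matrix
whose first $(1+\eta)k$ rows shrink no such vector by more than a
quasi-polynomial factor, simultaneously for all $k$.

\medskip
\emph{Outline and contributions of the paper.}
Section \ref{sec:cond} states a condition under which NNLS is stable, together
with limits that apply to all estimators. Section \ref{sec:main} contains the
main results. Theorem \ref{th:nested} provides a single deterministic design for
all sparsity levels. It yields a rule for stopping after about $2s$ observations
when $s$ is unknown and the noise is bounded by a known level. Theorem
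\ref{th:ratio} provides, for known $s\le p/3$, a deterministic design whose
stability in $\ell_1$ depends only on $p/s$ and $\eta$. Section
\ref{sec:constr} describes the underlying matrix (Theorem \ref{th:W}). Proofs
are given in the appendix. They are self-contained, except that Theorem
\ref{th:ratio} uses two published constructions of expander graphs.

\medskip
\emph{Notation.}
A norm without a subscript is the $\ell_1$-norm. For real $t\ge0$, $z_{\le t}$
and $z_{>t}$ are the sub-vectors of $z$ with indices at most $t$ and larger than
$t$. We write $V(h)$ for one plus the number of sign changes of $h$ after its
zeros are deleted, with $V(0)=1$. If $h$ has at most $s$ negative entries, then
$V(h)\le2s+1$. If it has at most $k\ge1$ non-zero entries, then $V(h)\le k$. For
a concatenation $h=(h',h'')$,
\begin{equation}\label{eq:concat}
V(h')+V(h'')-1\le V(h)\le V(h')+V(h'').
\end{equation}
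The letters $c,C,C_0$ denote positive absolute constants, and $c,C$ may change
from one occurrence to the next. Throughout, $p\ge3$, $s\ge1$, and
$\eta\in(0,1]$ is rational.

\medskip
\emph{Normalization.}
All designs satisfy $\nm{X_j}_2^2\le n$ for every column $X_j$. As in \cite{SH},
the self-regularizing constant and the separating hyperplane constant of a set
$S$ are given by
\[
\tau_0^2=\min_{\lambda}\frac1n\nm{X\lambda}_2^2,\qquad
\tau^2(S)=\min_{\alpha,\lambda}\frac1n\nm{X_S\alpha-X_{S^c}\lambda}_2^2,
\]
where $\alpha$ is unconstrained and $\lambda$ ranges over probability vectors.

\section{Estimation error: a bound for `one-sided stable' designs}
\label{sec:cond}

\subsection{A sufficient condition on the design}

The error $\wh\beta-\beta^*$ may be dense, but it is negative only on the
support of $\beta^*$. This suggests the following condition.

\begin{cond}\label{cond}
A design $X$ is \textbf{one-sided $(s,A)$-stable} if
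$\nm{h}_1\le A\nm{Xh}_2$ for every $h\in\R^p$ with at most $s$ negative entries.
\end{cond}

\begin{prop}\label{prop:upper}
Let $X$ satisfy Condition \ref{cond}. For every $\beta^*\in\mathcal B_s$, every
$\eps\in\R^n$ and every NNLS estimator,
\begin{equation}\label{eq:error}
\nm{\wh\beta-\beta^*}_1\le A\nm{\eps}_2 .
\end{equation}
Moreover, $\tau^2(S)\ge1/(nA^2)$ for all $S$ with $|S|\le s$.
\end{prop}

We call $A$ the \emph{noise amplification}. By \eqref{eq:error}, hard
thresholding at any level $t\ge A\nm\eps_2$ recovers the support if the non-zero
coefficients exceed $2t$. Approximately sparse targets are covered by counting
$X_{S^c}\beta^*_{S^c}$ as part of the noise.

\subsection{Minimum requirements for any estimator}

The next statement provides a benchmark. Its second part is a packing bound of a
standard kind, cf.\ \cite{BBKP,DIPW,FPRU}.

\begin{prop}\label{prop:lower}
Let $p\ge2s+1$. If some design and some estimator satisfy \eqref{eq:error} for
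all $\beta^*\in\mathcal B_s$ and all $\eps$, then
\[
n\ge2s\qquad\text{and}\qquad
1+3A\sqrt{n/s}\ \ge\ \Big(\frac{p}{32s}\Big)^{s/(2n)} .
\]
\end{prop}

For $n=O(s)$, the amplification must therefore be at least a power of $p/s$.
The classical designs are very far from this bound. Take the $2s+1$ rows $1$,
$\cos(2\pi fj/p)$ and $\sin(2\pi fj/p)$, $f=1,\dots,s$, and let $h$ have the
consecutive entries $(-1)^i\binom{2s}{i}$, $0\le i\le 2s$. Then $h$ has $s$
negative entries, $\nm h_1=4^s$ and $\nm{Xh}_2\le\sqrt s\,(2\pi s/p)^{2s}$.
Condition \ref{cond} can hold only with
\begin{equation}\label{eq:fourier}
A\ge s^{-1/2}\big(p/(\pi s)\big)^{2s}.
\end{equation}

\section{Stable recovery from about $2s$ observations with deterministic designs}
\label{sec:main}

\subsection{A single design for all sparsity levels}

\begin{theo}\label{th:nested}
Given $p$ and $\eta$, a deterministic algorithm computes, in time polynomial in
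$p/\eta$, a $2p\times p$ matrix with entries in $[1/3,1]$ and the following
property. For all $s$ and $n$ with $(2+\eta)s+1<n\le2p$, the design formed by
its first $n$ rows has $\tau_0\ge1/3$ and is one-sided $(s,A)$-stable with
\[
A=\exp\big\{C\eta^{-1}\log^4(p/\eta)\big\}.
\]
In particular, NNLS obeys \eqref{eq:error} for all $\beta^*\in\mathcal B_s$ and
all $\eps$.
\end{theo}

\paragraph{Discussion.}
By Proposition \ref{prop:lower}, the factor $2$ cannot be lowered. The slack
$\eta$ need not be constant. For instance, $\eta$ of order $1/\log p$ gives
$n=(2+o(1))s+2$ with $A=\exp(C\log^5p)$, to be compared with
\eqref{eq:fourier}. Changing each entry of the design by at most $1/(2A\sqrt n)$
at most doubles $A$. Hence $O(\eta^{-1}\log^4(p/\eta))$ bits per entry suffice.

\paragraph{Stopping without knowledge of the sparsity.}
The rows do not depend on $s$, so they can be observed one after another.
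Suppose that $|\eps_i|\le\sigma$ for all $i$, with $\sigma$ known. At stage
$k=1,2,\dots,\lfloor p/3\rfloor$, compute $\wh\beta$ from the first
$n_k=\lfloor(2+\eta)k\rfloor+2$ observations. Let $\wt\beta$ retain the $k$
largest entries of $\wh\beta$, and stop if
$\nm{\wh\beta-\wt\beta}_1\le A\sigma\sqrt{n_k}$.

\begin{corr}\label{cor:stop}
Consider this procedure with the design of Theorem \ref{th:nested}.
If $\beta^*\in\mathcal B_s$ with $s\le p/3$, it stops at a stage $k\le s$. For
every $\beta^*\succeq0$, sparse or not, stopping at stage $k$ implies
$\nm{\wt\beta-\beta^*}_1\le2A^2n_k\sigma$.
\end{corr}

Sparsity thus need not be assumed, since the data certify it, and there is no
failure probability. This depends on the sign constraint. Without it, $n<p$
observations never exclude an arbitrarily large component in the kernel of $X$.

\subsection{A bound that depends only on $p/s$}

When $s$ is proportional to $p$, Proposition \ref{prop:lower} leaves room for a
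bounded amplification. This can be attained if the design may depend on $s$.

\begin{theo}\label{th:ratio}
Given $p$, $s\le p/3$ and $\eta$, a deterministic algorithm computes, in time
polynomial in $p/\eta$, a design with non-negative entries and
$n\le(2+\eta)s+2$ rows that has $\tau_0\ge1/3$ and is one-sided $(s,A)$-stable
with
\[
A=\exp\Big\{C\eta^{-2}\log^5\Big(\frac{p}{\eta s}\Big)\Big\}.
\]
\end{theo}

\paragraph{Comparison with the oracle.}
Let $\eta$ be fixed and $p/s$ be bounded, so that $A$ is a constant. If the
noise has independent $N(0,\sigma^2)$ entries, then \eqref{eq:error} and
$n\le5s$ give
\[
\sup_{\beta^*\in\mathcal B_s}\mathbf E\nm{\wh\beta-\beta^*}_1
\le5A\,\frac{\sigma s}{\sqrt n}.
\]
Least squares on a known support of size $s$ has $\ell_1$-risk at least
$\sqrt{2/\pi}\,\sigma s/\sqrt n$ for every normalized design. NNLS is therefore
within a constant factor of this oracle. We also obtain
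$\tau^2(S)\ge1/(5A^2s)$ for all $|S|\le s$. The order $1/s$ is that of the
equi-correlated design, which requires $n\ge p$, and Slawski and Hein suggested
that it is the best order attainable uniformly in $S$. Their Proposition 4
establishes it for one fixed $S$ and a random design with
$n\ge Cs^2\log(p\vee n)$, with no restriction on $p/s$.

\subsection{Comparison with known designs}

\paragraph{Deterministic designs.}
The explicit matrices with the restricted isometry property in \cite{BDFKK} have
$s^{2-c}$ rows. Adjacency matrices of lossless expanders are stable in $\ell_1$
\cite{BGIKS} and can be constructed explicitly \cite{CRVW,GUV}. For non-negative
targets, weaker expansion suffices \cite{KDXH}. These designs have a much smaller
amplification than ours, but their ratio $n/s$ grows at least like $\log(p/s)$.
For low-frequency Fourier designs, stable recovery of non-negative vectors is
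known if only few non-zero entries fall into any resolution cell \cite{MC}. By
\eqref{eq:fourier}, some restriction of this kind is needed. We are not aware of
an earlier deterministic design with $O(s)$ rows and quasi-polynomial
amplification for all supports and all $s$ and $p$.

\paragraph{Random designs.}
Spatially coupled designs attain the information-theoretic sampling rate stably,
for targets with independent entries from a known distribution \cite{DJM}. The
scheme of \cite{SHOFA} uses $O(s)$ random measurements and succeeds with high
probability for each fixed target. Both rely on purpose-built decoders.

\paragraph{Neighbourly polytopes with a margin.}
Condition \ref{cond} is a quantitative form of neighbourliness \cite{DT05}. By
convex duality, it implies that any $s$ columns of $X/\sqrt n$ can be separated
from the others with margin $1/(A\sqrt n)$. Bangachev \emph{et al.}\ \cite{BBKP}
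study this margin in the context of information retrieval. They show that its
optimal order $s^{-1/2}$ requires dimension of order $s\log(p/s)$. They also
give a margin of about $(2p)^{-2s}$ in dimension $2s+1$, and a random
construction with inverse polynomial margin in dimension of order $s^2$. Theorem
\ref{th:nested} gives an explicit configuration with inverse quasi-polynomial
margin in dimension $\lfloor(2+\eta)s\rfloor+2$.

\paragraph{Limitations.}
The results apply when the design can be chosen, and the constants are too large
for us to recommend these designs in practice. For fixed $\eta$, Theorem
\ref{th:ratio} bounds $\log A$ by the fifth power of $\log(p/s)$, whereas
Proposition \ref{prop:lower} requires only the first. We do not close this gap.
The dimension-free bound concerns the $\ell_1$-error only.

\section{A well-conditioned substitute for the Vandermonde matrix}
\label{sec:constr}

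Both designs are derived from the following result.

\begin{theo}\label{th:W}
Given $p$ and $\eta$, a deterministic algorithm computes, in time polynomial in
$p/\eta$, a matrix $W\in[-1,1]^{2p\times p}$ such that for all $h\in\R^p$
\[
\nm h_1\le\kappa\,\nm{(Wh)_{\le(1+\eta)V(h)}}_1,\qquad
\kappa=\exp\big\{C\eta^{-1}\log^4(p/\eta)\big\}.
\]
\end{theo}

In particular, for every $k\le p$, any $k$ columns of the first
$\lfloor(1+\eta)k\rfloor$ rows of $W$ have smallest singular value at least
$1/(\kappa\sqrt{2k})$. These rows are thus parity checks of an explicit code
over the reals that corrects any $k$ erasures with almost minimal redundancy and
quasi-polynomial loss of accuracy.

\subsection{Main components of the construction}

We look for a linear map that moves almost all the mass of $h$ into roughly the
first $V(h)$ coordinates. It is built recursively from the two halves of $h$ by
means of two operations, averaging and merging. The parameters are
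\begin{equation}\label{eq:par}
\begin{gathered}
J=\lceil\log_2p\rceil,\qquad r=\lceil10J/\eta\rceil,\qquad L=r2^{J+1},\qquad
\theta=\frac1{48L^2},\\
\omega=\frac{\theta}{16r},\qquad\gamma=\omega^{r+1},\qquad
a=2r\lceil\log_2(1/\theta)\rceil,\qquad\Lambda=L^a/\theta^2 .
\end{gathered}
\end{equation}

\paragraph{Averaging.}
For $u\in\R^m$, put $u^{(m)}=u$, and obtain $u^{(b-1)}\in\R^{b-1}$ from
$u^{(b)}\in\R^b$ by
\[
u^{(b-1)}_i=\tfrac12\big(u^{(b)}_i+u^{(b)}_{i+1}\big).
\]
The vector $u^{(0)}$ is empty. Each step loses one number, which we record as
$\delta_b(u)=u^{(b)}_1$. Part (a) of the next lemma is the classical variation
diminishing property \cite{Karlin}. The other parts say that only the first
$V(u)$ of the numbers $\delta_b(u)$ matter.

\begin{lemma}\label{lem:av}
Let $u\in\R^m$ and $1\le b\le m\le2r$.
\begin{itemize}
\item[(a)] We have $\nm{u^{(b)}}\le\nm u$. If $u$ is a block of consecutive
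entries of a vector, replacing it by $u^{(b)}$ does not increase $V$.
\item[(b)] We have $\nm{u^{(b)}}\le4r\big(|\delta_b(u)|+\nm{u^{(b-1)}}\big)$. If
$b>V(u)$, then $|\delta_b(u)|\le2\nm{u^{(b-1)}}$.
\item[(c)] Let $m=2r$ and $x=u^{(r)}$. Define $d=d(u)\in\R^L$ by
$d_i=\omega^i\delta_{r+i}(u)$ for $i\le r$ and $d_i=0$ for $i>r$. Then, for
every integer $e\ge\max\{0,V(u)-r\}$,
\[
\gamma\nm u\le\nm x+\nm d\qquad\text{and}\qquad
\nm{d_{>e}}\le\theta(\nm x+\nm d).
\]
\end{itemize}
\end{lemma}

\paragraph{Merging.}
Suppose that $z,z'\in\R^L$ are concentrated on their first $t$ and $t'$
coordinates. We wish to pack both into about $t+t'$ coordinates, by a linear map
that does not depend on $t$ or $t'$. An algebraic problem of this type appears
in the theory of universally decodable matrices \cite{GV}. To obtain good
conditioning, we use the Hankel matrices of Rueppel's sequence \cite{Rueppel}.
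Their determinants are known, see e.g.\ \cite{Bacher}. We include a short proof
of what we need.

\begin{lemma}\label{lem:H}
For $b\ge1$, let $H_b$ have $(i,j)$ entry $1$ if $i+j+1\in\{1,2,4,8,\dots\}$ and
$0$ otherwise, $0\le i,j<b$. Then $H_b$ is invertible, and $H_b^{-1}$ has
entries in $\{-1,0,1\}$.
\end{lemma}

Let $B\in\R^{L\times L}$ have $(i,j)$ entry $1/(2L)$ if
$j-i\in\{1,2,4,8,\dots\}$ and $0$ otherwise. Define $w\in\R^{2L}$ and
$\mg(z,z')\in\R^L$ by
\begin{equation}\label{eq:merge}
w_{2i-1}=(z+Bz')_i,\qquad w_{2i}=(z'+Bz)_i,\qquad
\mg(z,z')_i=\frac\theta3\,i^{-a}w_i,\qquad1\le i\le L.
\end{equation}
The matrix $B$ writes the excess of the longer vector into the unused positions
of the shorter one. The weights $i^{-a}$ then suppress the coordinates that have
become redundant. For integers $t,t'\ge0$, put
$t\oplus t'=\lfloor2(1+1/r)\lceil(t+t')/2\rceil\rfloor$, so that
\begin{equation}\label{eq:oplus}
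0\oplus0=0,\qquad t+t'\le t\oplus t'\le(1+1/r)(t+t'+1).
\end{equation}

\begin{lemma}\label{lem:merge}
Let $t+t'\le L$ and $\rho\ge0$. Suppose that
\[
\nm{z_{>t}}+\nm{z'_{>t'}}\le2\theta\big(\rho+\nm z+\nm{z'}\big).
\]
Then $f=\mg(z,z')$ satisfies
\[
\nm{f_{>t\oplus t'}}\le\theta(\rho+\nm f)\qquad\text{and}\qquad
\rho+\nm z+\nm{z'}\le\Lambda(\rho+\nm f).
\]
\end{lemma}

The essential point is that the output is as accurately concentrated as the
input, although $\Lambda$ is far larger than $1/\theta$. The same parameters can
hence be used at every level of the recursion, and the logarithms of the
condition numbers merely add up.

\subsection{Definition of the matrix}

For $0\le j\le J$ and $h\in\R^{r2^j}$, we define a \emph{head} $x(h)\in\R^r$ and
a \emph{tail} $z(h)\in\R^L$, both linear in $h$. For $j=0$, let $x(h)=h$ and
$z(h)=0$. For $j\ge1$, let $h',h''$ be the two halves of $h$, and put
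\begin{equation}\label{eq:rec}
\begin{aligned}
u&=\big(x(h'),x(h'')\big),&\qquad f&=\mg\big(z(h'),z(h'')\big),\\
x(h)&=u^{(r)},&z(h)&=\mg\big(d(u),\gamma f\big).
\end{aligned}
\end{equation}
Finally, pad $h\in\R^p$ with zeros to length $r2^J$, write $x=x(h)$ and
$z=z(h)$, and let $Wh$ consist of the first $2p$ entries of
\begin{equation}\label{eq:W}
2^{-J}\big(\delta_1(x),\dots,\delta_r(x),z_1,\dots,z_L\big).
\end{equation}

Neither operation would suffice alone. Averaging wastes no coordinates, but its
conditioning is exponential in $r$. Merging copes with any number of sign
changes, but wastes a few coordinates each time. In \eqref{eq:rec}, a segment
with $V\le r$ is represented by its head alone. On all other segments the waste
is a fraction $O(1/r)$ of $V$, which can be afforded $J$ times.

\appendix

\section{Proofs of Propositions \ref{prop:upper} and \ref{prop:lower}}

\emph{Proof of Proposition \ref{prop:upper}.}
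The fit $X\wh\beta$ is the projection of $y$ onto a closed convex cone that
contains $X\beta^*$. Hence
\begin{equation}\label{eq:proj}
\nm{X(\wh\beta-\beta^*)}_2\le\nm\eps_2\qquad\text{for every }\beta^*\succeq0 .
\end{equation}
Condition \ref{cond} applied to $\wh\beta-\beta^*$ gives \eqref{eq:error}. For
the bound on $\tau^2(S)$, apply it to the vector with $h_S=-\alpha$ and
$h_{S^c}=\lambda$, which has $\nm h\ge1$. \qed

\medskip\noindent
\emph{Proof of Proposition \ref{prop:lower}.}
For $\beta,\beta'\in\mathcal B_s$, apply the estimator to
$y=X(\beta+\beta')/2$. The triangle inequality yields
\begin{equation}\label{eq:two}
\nm{\beta-\beta'}\le A\nm{X(\beta-\beta')}_2 .
\end{equation}
If $n<2s$, the kernel of the first $2s+1$ columns contains a plane. The median
of the $2s+1$ entries is continuous and odd on the unit circle of this plane, so
it vanishes at some $h\ne0$. The positive and negative parts of $h$ then lie in
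$\mathcal B_s$ and contradict \eqref{eq:two}.

Next, take $s$ disjoint groups of $b=\lfloor p/s\rfloor$ indices. Let $\beta$ be
the indicator vector of one index from each group, chosen uniformly and
independently. Then $\mathbf E\nm{X\beta-\mathbf EX\beta}_2^2\le sn$. So at least
half of the $b^s$ possible vectors are mapped into a ball of radius
$\sqrt{2sn}$. At most $2^sb^{s/2}$ of them differ from a given one in fewer than
$s/2$ groups. Greedy selection therefore gives at least
$b^{s/2}/2^{s+1}\ge(p/(32s))^{s/2}$ vectors at mutual $\ell_1$-distance at least
$s$ whose images lie in that ball. By \eqref{eq:two}, the images are
$s/A$-separated. A comparison of volumes bounds their number by
$(1+3A\sqrt{n/s})^n$. \qed

\section{Proofs of Lemmas \ref{lem:av} and \ref{lem:H}}

\emph{Proof of Lemma \ref{lem:av}.}
(a) The bound on the norm is the triangle inequality. An averaging step can be
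carried out by inserting each average between its two neighbours and then
deleting the old entries of the block. An average is zero or shares its sign
with a neighbour, so insertion creates no sign change. Neither does deletion.

(b) Since $u^{(b)}_{i+1}=2u^{(b-1)}_i-u^{(b)}_i$, each of the $b\le2r$ entries
of $u^{(b)}$ is at most $|\delta_b(u)|+2\nm{u^{(b-1)}}$ in absolute value. If
$b>V(u)\ge V(u^{(b)})$, there is an $i$ with $u^{(b)}_iu^{(b)}_{i+1}\ge0$. Then
$|u^{(b)}_i|\le2|u^{(b-1)}_i|$, and running the same recursion backwards gives
$|u^{(b)}_1|\le2\sum_{l\le i}|u^{(b-1)}_l|$.

(c) Put $\nu_i=\omega^i\nm{u^{(r+i)}}$ for $0\le i\le r$. Then $\nu_0=\nm x$,
and (b) gives $\nu_i\le4r|d_i|+4r\omega\nu_{i-1}$. As $4r\omega\le1/2$,
summation yields
\[
\sum_{i=0}^r\nu_i\le8r(\nm x+\nm d).
\]
The first claim follows from $\gamma\nm u=\omega\nu_r$. For $e<i\le r$ we have
$r+i>V(u)$, so $|d_i|\le2\omega\nu_{i-1}$ by (b). Summing over $i$ and using
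$16r\omega=\theta$ gives the second claim. \qed

\medskip\noindent
\emph{Proof of Lemma \ref{lem:H}.}
Consider the bipartite graph that joins row $i$ to column $j$ when the entry is
$1$. Suppose that it contains a cycle, and take a vertex of largest index $i$ on
that cycle. Its two neighbours have distinct indices not exceeding $i$. The
interval $[i+1,2i+1]$ then contains two powers of two, which is impossible. So
the graph is a forest. A forest has at most one perfect matching, hence every
minor of $H_b$ lies in $\{-1,0,1\}$.

Let $2^l$ be the least power of two with $2^l\ge b$, and put $b'=2^l-b<b$. The
reflection $i\mapsto2^l-1-i$ matches the rows and columns with indices in
$[b',b)$. By induction on $b$, the remaining indices can be matched as well.
Thus $\det H_b=\pm1$, and Cramer's rule completes the proof. \qed

\section{Proof of Lemma \ref{lem:merge}}

Write $Z=\nm z+\nm{z'}$ and $g=\lceil(t+t')/2\rceil$. Since $L$ is even,
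$2g\le L$. The column sums of $B$ are at most $1/2$, so that $\nm w\le\frac32Z$.

\medskip\noindent
\textbf{Step 1:} \emph{Exactly concentrated vectors.}
Assume that $z_{>t}=0$ and $z'_{>t'}=0$. We show that
\begin{equation}\label{eq:exact}
Z\le\frac1{8\theta}\nm{w_{\le2g}} .
\end{equation}
Put $\alpha=\nm{(z+Bz')_{\le g}}$ and $\alpha'=\nm{(z'+Bz)_{\le g}}$, so that
$\nm{w_{\le2g}}=\alpha+\alpha'$. By symmetry we may assume $t\ge t'$. Then
$b=t-g$ satisfies $0\le b\le g-t'$.

Let $\bar z$ agree with $z$ on the indices in $(t',g]$ and vanish elsewhere. As
$B$ is upper triangular, $(Bz')_i=0$ for $i>t'$, and hence
$\nm{\bar z}\le\alpha$. For $0\le i<b$ we have $g-i>t'$, and therefore
\[
(z'+Bz)_{g-i}=(B\bar z)_{g-i}+\frac1{2L}\sum_{j=0}^{b-1}(H_b)_{ij}\,z_{g+1+j}.
\]
Lemma \ref{lem:H} now gives
$\nm{z_{>g}}\le2Lb(\alpha'+\alpha/2)\le2L^2(\alpha+\alpha')$, which also holds
if $b=0$. Furthermore, $\nm{z_{\le g}}\le\alpha+\nm{z'}/2$ and
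$\nm{z'}=\nm{z'_{\le g}}\le\alpha'+\nm z/2$. Adding these three bounds,
\[
Z\le(1+2L^2)(\alpha+\alpha')+Z/2 .
\]
This implies \eqref{eq:exact}, because $2+4L^2\le6L^2=1/(8\theta)$.

\medskip\noindent
\textbf{Step 2:} \emph{Absorbing the error.}
In general, let $\Delta=\nm{z_{>t}}+\nm{z'_{>t'}}\le2\theta(\rho+Z)$. Applying
\eqref{eq:exact} to the truncated vectors gives
\[
Z\le\Delta+\frac{\nm{w_{\le2g}}+\frac32\Delta}{8\theta}
\le\frac{\nm{w_{\le2g}}}{8\theta}+\frac{\Delta}{4\theta}
\le\frac{\nm{w_{\le2g}}}{8\theta}+\frac{\rho+Z}2 .
\]
By \eqref{eq:merge}, $\nm{w_{\le2g}}\le(3/\theta)(2g)^a\nm f$. It follows that
\begin{equation}\label{eq:absorb}
\rho+Z\le2\rho+\frac3{4\theta^2}(2g)^a\nm f ,
\end{equation}
which implies the second assertion of the lemma.

\medskip\noindent
\textbf{Step 3:} \emph{Concentration of the output.}
Let $i_0=(t\oplus t')+1$. Then $i_0\ge1$ and $i_0>(1+1/r)2g$. Since
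$(1+1/r)^r\ge2$, we have $(2g/i_0)^a\le\theta^2$. Using \eqref{eq:absorb},
\[
\nm{f_{>t\oplus t'}}\le\frac\theta2\,i_0^{-a}Z
\le\theta\rho+\frac3{8\theta}\Big(\frac{2g}{i_0}\Big)^a\nm f
\le\theta(\rho+\nm f).
\]
This is the first assertion. \qed

\section{Proof of Theorem \ref{th:W}}

Put $\mu=(1+1/r)^5$, $K=\Lambda^2/\gamma$ and $F(h)=\nm{x(h)}+\nm{z(h)}$. By
\eqref{eq:par}, $\mu^J\le\exp(\eta/2)\le1+\eta$. We prove by induction on
$j\le J$ that for every $h\in\R^{r2^j}$ there is an integer $t(h)\ge0$, equal to
zero if $V(h)\le r$, such that
\begin{align}
\min\{V(h),r\}+t(h)&\le\mu^jV(h),\label{eq:I1}\\
\nm{z(h)_{>t(h)}}&\le\theta F(h),\label{eq:I2}\\
K^{-j}\nm h\le F(h)&\le2^j\nm h.\label{eq:I3}
\end{align}
For $j=0$, take $t(h)=0$. For $j\ge1$, we use the notation of \eqref{eq:rec}. We
write $V,V',V''$ for $V(h),V(h'),V(h'')$, and similarly for $t$ and $F$. Also,
$x=x(h)$ and $d=d(u)$.

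\medskip\noindent
\textbf{Step 1:} \emph{Counting coordinates.}
The vector $u$ arises from $h$ by repeated averaging of blocks. Lemma
\ref{lem:av}(a) and \eqref{eq:concat} therefore give
\[
V(u)\le V\qquad\text{and}\qquad V(u)\le\min\{V',r\}+\min\{V'',r\}.
\]
Put $e=0$ if $V\le r$, and $e=\min\{V',r\}+\min\{V'',r\}-r$ otherwise. In the
second case $e>0$, since $V'+V''\ge V>r$. In both cases,
$e\ge\max\{0,V(u)-r\}$. Define
\[
t=e\oplus(t'\oplus t'').
\]
If $V\le r$, then $V',V''\le r$, so that $t=0$ and \eqref{eq:I1} holds. If
$V>r$, then \eqref{eq:oplus}, the induction hypothesis and \eqref{eq:concat}
yield
\[
r+t\le(1+1/r)^2(r+e+t'+t''+2)\le(1+1/r)^2\mu^{j-1}(V+3)\le\mu^jV .
\]
This proves \eqref{eq:I1}. Moreover,
$t'+t''\le e+(t'\oplus t'')\le t\le2V\le L$. So the condition on the lengths in
Lemma \ref{lem:merge} holds for both merges in \eqref{eq:rec}.

\medskip\noindent
\textbf{Step 2:} \emph{The two merges.}
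By \eqref{eq:I2} for $h'$ and $h''$, Lemma \ref{lem:merge} applies to $z(h')$
and $z(h'')$ with $\rho=\nm u$. It gives
\[
\nm{f_{>t'\oplus t''}}\le\theta(\nm u+\nm f),\qquad
F'+F''\le\Lambda(\nm u+\nm f).
\]
Let $Q=\nm x+\nm d+\nm{\gamma f}$. By Lemma \ref{lem:av}(c), we have
$\gamma(\nm u+\nm f)\le Q$ and
\[
\nm{d_{>e}}+\nm{(\gamma f)_{>t'\oplus t''}}\le2\theta Q .
\]
Hence Lemma \ref{lem:merge} applies to $d$ and $\gamma f$ with $\rho=\nm x$. It
gives \eqref{eq:I2} and $Q\le\Lambda F$. Thus $F'+F''\le KF$, which is what the
lower bound in \eqref{eq:I3} requires. For the upper bound, note that
$\nm x\le\nm u$, that $\nm d\le\nm u\sum_{i\ge1}\omega^i\le\nm u$, and that
$\nm{\mg(z,z')}\le\nm z+\nm{z'}$ for all $z,z'$. So $F\le2(F'+F'')$, and the
induction is complete.

\medskip\noindent
\textbf{Step 3:} \emph{The top level.}
Let $h\in\R^p$ be padded with zeros, which does not change $V$. Lemma
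\ref{lem:av}(b) gives $\nm{x^{(b)}}\le4r(|\delta_b(x)|+\nm{x^{(b-1)}})$ for all
$b\le r$, and $\nm{x^{(b)}}\le12r\nm{x^{(b-1)}}$ for $V<b\le r$. Consequently,
\[
\nm x\le(12r)^r\sum_{b\le\min\{V,r\}}|\delta_b(x)|.
\]
By \eqref{eq:I2}, $F\le2(\nm x+\nm{z_{\le t}})$. Since $t=0$ when $V\le r$, the
numbers $\delta_b(x)$ in the sum and the entries of $z_{\le t}$ occupy exactly
the first $m=\min\{V,r\}+t$ positions in \eqref{eq:W}. By \eqref{eq:I1},
$m\le(1+\eta)V\le2p$. With \eqref{eq:I3}, we obtain
\[
\nm h\le2^{J+1}(12r)^rK^J\,\nm{(Wh)_{\le m}} .
\]
From \eqref{eq:par}, $\log K\le Cr\log^2L$ and $\log L\le C\log(p/\eta)$. The
logarithm of the factor is hence at most
$CJr\log^2L\le C\eta^{-1}\log^4(p/\eta)$.

The entries of $W$ lie in $[-1,1]$ by the upper bound in \eqref{eq:I3} and
$|\delta_b(x)|\le\nm x$. Finally, $L\le4rp$. Each of the $J$ levels applies
rational matrices whose dimensions and bit lengths are polynomial in $L$, and
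the bit lengths add up over the levels. So $W$ can be computed exactly in time
polynomial in $p/\eta$. \qed

\section{Proofs of Theorem \ref{th:nested} and Corollary \ref{cor:stop}}

\emph{Proof of Theorem \ref{th:nested}.}
Take $W$ from Theorem \ref{th:W} with $\eta/3$ in place of $\eta$. Let the first
row of the matrix be constant and equal to $2/3$. For $1\le i<2p$, let row $i+1$
have the entries $(2+W_{ij})/3$. Let $X$ consist of the first $n$ rows. Its
entries lie in $[1/3,1]$, so it is normalized and has $\tau_0\ge1/3$.

If $h$ has at most $s$ negative entries, then
$(1+\eta/3)V(h)\le(2+\eta)s+1<n$. For $i<n$ we have
$(Wh)_i=3\big((Xh)_{i+1}-(Xh)_1\big)$. Therefore
\[
\nm h\le\kappa\nm{(Wh)_{\le n-1}}\le6n\kappa\nm{Xh}_2\le12p\kappa\nm{Xh}_2 .
\]
The factor $12p$ is absorbed by enlarging $C$. \qed

\medskip\noindent
\emph{Proof of Corollary \ref{cor:stop}.}
Suppose that $\beta^*\in\mathcal B_s$ has support $S$ and that stage $s$ is
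reached. Then
$\nm{\wh\beta-\wt\beta}\le\nm{\wh\beta_{S^c}}\le A\sigma\sqrt{n_s}$ by
\eqref{eq:error}, so the procedure stops. Now let $\beta^*\succeq0$ be
arbitrary, and suppose that it stops at stage $k$. The vector
$\beta^*-\wt\beta$ has at most $k$ negative entries. By \eqref{eq:proj},
\[
\nm{X(\beta^*-\wt\beta)}_2
\le\sigma\sqrt{n_k}+\sqrt{n_k}\,\nm{\wh\beta-\wt\beta}\le2An_k\sigma .
\]
Condition \ref{cond} with $k$ in place of $s$ gives the claim. \qed

\section{Proof of Theorem \ref{th:ratio}}

We apply Theorem \ref{th:W} only to blocks whose length is polynomial in
$q=p/(\eta s)\ge3$. The load is balanced between the blocks by an expander, a
device taken from the erasure codes of Alon, Edmonds and Luby \cite{AEL}. We use
two published results.
\begin{itemize}
\item[(E1)] For every perfect square $M$, the Margulis--Gabber--Galil graph on
$M$ vertices is $8$-regular, and its non-trivial eigenvalues are at most
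$5\sqrt2$ in absolute value \cite[Section 8]{HLW}. Its $l$-th power thus has
degree $D=8^l$. The normalized adjacency matrix $\Gamma$ of this power has
spectral norm at most $\lambda=0.9^l$ on the vectors with mean zero.
\item[(E2)] For powers of two $N_1\ge N_2$, one can construct in deterministic
time polynomial in $N_1$ a bipartite multigraph with $N_1$ left vertices, $N_2$
right vertices and left degree $D_0\le C(N_1/N_2)^C$, in which every set $U$ of
at most $cN_2/D_0$ left vertices has at least $\frac34D_0|U|$ neighbours
\cite[Section 7]{CRVW}. The degree obtained there is in fact much smaller.
\end{itemize}
Let $E$ be the $N_2\times N_1$ adjacency matrix in (E2), divided by $D_0$. Then
$\nm{Ez}\le\nm z$ for all $z$. As shown in \cite{BGIKS},
\begin{equation}\label{eq:rip1}
\nm{Ez}\ge\nm z/2\qquad\text{if $z$ has at most $cN_2/D_0$ non-zero entries.}
\end{equation}
To see this, bound the absolute value of the sum at each right vertex from below
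by twice the largest absolute value of a term minus the sum of all absolute
values. By expansion of the sets $\{j:|z_j|>t\}$, the largest terms add up to at
least $\frac34\nm z$.

\medskip\noindent
\textbf{Step 1:} \emph{Parameters.}
Let $\xi=\eta/20$, and note that $1/\eta\le q$. If $p\le q^C$, the claim follows
from Theorem \ref{th:nested} with $n=\lfloor(2+\eta)s\rfloor+2$. We may
therefore assume that $\xi s\ge1$, and that the number $N\le q^C$ defined below
is at most $p$.

In (E2), let $N_1$ be the least power of two that is at least $8p$, and let
$N_2$ be the largest one that is at most $\xi s$. Then $D_0\le q^C$, and
\eqref{eq:rip1} holds for all vectors with at most $pq^{-C_0}$ non-zero entries.
In (E1), choose the least $l$ with
\begin{equation}\label{eq:lam}
8(160\lambda q)^2\le q^{-C_0}.
\end{equation}
Put $N=D\lceil4p/(\xi s)\rceil$, and let $M$ be the least perfect square that is
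at least $p/N$. Then
\[
D\le N\le q^C,\qquad p\le NM\le4p,\qquad DM\le\xi s .
\]
Let $W_1$ and $W_2$ be the matrices of Theorem \ref{th:W} for the lengths $N$
and $2N$, with slack $\xi$. Let $\kappa$ be a constant that is valid for both,
with $\log\kappa\le C\eta^{-1}\log^4q$. Put $\zeta=1/(30N\kappa)$.

\medskip\noindent
\textbf{Step 2:} \emph{Concentrating each block.}
Let $h$ have at most $s$ negative entries. Pad it with zeros and cut it into
consecutive blocks $h^1,\dots,h^M$ of length $N$. Define $z^v\in\R^{2N}$ by
\[
z^v_i=\frac{i^{-a'}}{2N}(W_1h^v)_i,\qquad
a'=\big\lceil2\xi^{-1}\log(2N\kappa/\zeta)\big\rceil .
\]
Write $t_v=(1+\xi)V(h^v)\le2N$. Theorem \ref{th:W} and the bound on the entries
of $W_1$ give
\[
\nm{z^v}\ge\frac{t_v^{-a'}}{2N\kappa}\nm{h^v},\qquad
\nm{z^v_{>(1+\xi)t_v}}\le\big((1+\xi)t_v\big)^{-a'}\nm{h^v}\le\zeta\nm{z^v}.
\]
Let $z=(z^1,\dots,z^M)$, which has at most $8p$ entries. Let $P$ consist of the
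first $m_v=\min\{2N,\lfloor(1+\xi)t_v\rfloor\}$ positions of each $z^v$. Summing
over $v$ and using \eqref{eq:concat}, we get
\begin{equation}\label{eq:blocks}
\nm h\le(2N)^{a'+1}\kappa\nm z,\qquad\nm{z_{P^c}}\le\zeta\nm z,\qquad
\sum_vm_v\le(1+\xi)^2(2s+M)\le(2+6\xi)s .
\end{equation}

\medskip\noindent
\textbf{Step 3:} \emph{Balancing the load.}
Place a bucket at each vertex of the graph in (E1). Deal out the entries of
$z^v$ cyclically along the $D$ edges at $v$. Every bucket receives $2N$ entries.
At most $(\Gamma m)_v+D$ of the entries in bucket $v$ come from $P$, where
$m=(m_1,\dots,m_M)$.

Call bucket $v$ \emph{overloaded} if $(\Gamma m)_v$ exceeds the mean of $m$ by
more than $\xi s/M$. Every other bucket contains at most $k=(2+8\xi)s/M$ entries
from $P$. Since $\nm m_2^2\le M(2N)^2$, the number of overloaded buckets is at
most
\[
\frac{\lambda^2M(2N)^2}{(\xi s/M)^2}\le M(160\lambda q)^2 .
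\]
By \eqref{eq:lam}, the set $U$ of positions of $z$ that are sent to overloaded
buckets satisfies $|U|\le pq^{-C_0}$.

\medskip\noindent
\textbf{Step 4:} \emph{The measurements.}
Apply the first $\min\{4N,\lfloor(1+\xi)k\rfloor\}$ rows of $W_2$ to the
contents of each bucket, and collect the results in $Gz$. In a bucket that is
not overloaded, Theorem \ref{th:W} applies to the part that comes from $P$. The
remaining part changes the measurements by at most $4N$ times its norm. Summing
over these buckets,
\[
\nm{z_{U^c}}\le\kappa\nm{Gz}+5N\kappa\nm{z_{P^c}}\le\kappa\nm{Gz}+\nm z/6 .
\]
Pad $z$ with zeros to length $N_1$. By \eqref{eq:rip1},
$\nm{z_U}\le2\nm{Ez}+2\nm{z_{U^c}}$. Together, these bounds give
$\nm z\le4\nm{Ez}+6\kappa\nm{Gz}$. The matrix $Y$ defined by $Yh=(Gz,Ez)$ does
not depend on $h$. It has at most $(1+\xi)(2+8\xi)s+\xi s\le(2+12\xi)s$ rows. By
\eqref{eq:blocks} and $a'\le C\eta^{-2}\log^4q$,
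\begin{equation}\label{eq:Y}
\nm h\le\exp\big(C\eta^{-2}\log^5q\big)\nm{Yh}.
\end{equation}

\medskip\noindent
\textbf{Step 5:} \emph{Non-negativity and normalization.}
The maps $h\mapsto z$, $G$ and $E$ have $\ell_1$ operator norms at most $1$,
$4N$ and $1$. So the entries of $Y$ are at most $4N$ in absolute value. The
columns of any one block have non-zero entries in at most $4ND+2ND_0\le q^C$
rows. In each such row, add $4N$ to all entries that belong to this block. Then
append $M$ rows that measure the sums of the blocks. The resulting matrix $Y'$
is non-negative, and its columns have Euclidean norm at most some $R\le q^C$.
The added terms can be subtracted by means of the appended rows, so
$\nm{Yh}\le q^C\nm{Y'h}$.

Finally, stack $Y'/R$ and one row of ones. This gives
$n\le(2+13\xi)s+1\le(2+\eta)s+1$ rows. Multiply the result by $\sqrt{n/2}$ and
call it $X$. Then $X$ is non-negative, $\nm{X_j}_2^2\le n$ and
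$\tau_0^2\ge1/2$. Moreover,
$\nm{Y'h}\le\sqrt n\,\nm{Y'h}_2\le\sqrt2R\nm{Xh}_2$. Combined with \eqref{eq:Y},
this is Condition \ref{cond} with the stated value of $A$. \qed

\end{document}
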